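# The Dynamic Range of Reverse Differentiation via Predictive Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) is a model of cortical computation in which all neurons are updated in parallel by local rules. One of its variants, zero-divergence inference learning (Z-IL), reproduces the weight updates of backpropagation (BP) on every levelled computational graph. This equivalence assumes that error neurons are perfectly silent until the error signal reaches them. We determine how silent they have to be. For a parameter at depth $L$, we prove a sharp trade-off between the attenuation of the signal and the amplification of small noise. It holds for every levelled graph and all positive integration steps that are constant in time, whether inference is stable or not. If the signal does not decay, then noise is amplified by at least $3^{L-o(L)}$. Over all graphs and steps, the least dynamic range required of the error neurons is $\exp(4\mathsf C L/3\pi)\approx1.475^L$ up to polynomial factors, where $\mathsf C$ is Catalan's constant. We then show that giving the neurons undamped inertia preserves the exact equivalence with BP, and lowers the dynamic range to $O(L^2)$ on depth-scaled residual networks. On wide Gaussian linear networks, inertia attains the best exponential rate of any shared schedule of steps and momenta, namely $(27/16)^L$.

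## 1 Introduction

Deep networks are trained by BP, whose backward pass visits the layers one at a time. It is unclear how a neural circuit or an analog device could organize such a pass, and this has drawn attention to PC (Rao and Ballard 1999), in which all neurons simultaneously follow the gradient of one energy. Its standard learning algorithm, *inference learning* (IL), approximates BP under suitable conditions (Whittington and Bogacz 2017; Millidge et al. 2022). Z-IL matches BP exactly on multilayer perceptrons (Song et al. 2020). Salvatori et al. (2022) extended this to all computational graphs, by inserting identity vertices until the graph is levelled.

Exactness requires the initial prediction errors to be zero, and an ablation by Salvatori et al. shows that it is lost otherwise. A deterministic simulation can meet this condition, but a physical neuron can only approximate it. This raises a question: *how accurate must the error neurons be, and how much can be gained by choosing the graph well?*

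It is known that small integration steps make the error signal decay exponentially with depth (Goemaere et al. 2025; Casnici et al. 2026). This does not answer the question. Z-IL uses a unit step, so its signal is exactly as large as that of BP. It also stops after finitely many iterations, so it does not need stable dynamics. Furthermore, one may rescale the vertices, factorize the function differently, or give each level its own step, all without losing exactness. Our main theorem optimizes over all these choices. The contributions are as follows.

- We find the optimal trade-off between signal attenuation and noise amplification over all levelled graphs and integration steps. The best choice needs $0.5608\ldots$ bits of dynamic range per level. It is an unstable one, since stable dynamics need a full bit per level.
- We show that running inference for $T\ge L$ iterations still requires $L^2/(4T)-O(1)$ nats, again without assuming stability. The order $L^2/T$ is tight.
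- We show that an inertial variant of Z-IL is still exactly BP, and needs only $O(\log L)$ bits on depth-scaled residual networks.
- On wide Gaussian linear networks, we prove that no shared schedule of steps and momenta has a better exponential rate than this variant.

All proofs are in the appendix.

## 2 Computational Graphs

A computational graph expresses a function $\mathcal G$ of some parameters, its leaves, as a composition of elementary functions. It is *levelled* if, for each vertex, all paths between that vertex and the output have the same length. The internal vertices at distance $l$ from the output form *level* $l$, for $0\le l\le K$. We collect their value nodes in a vector $x_l$, and the leaves at distance $l$ in a vector $\zeta_l$.

The prediction for level $l$ is $\mu_l=g_l(x_{l+1},\zeta_{l+1})$. We write $x_l^*$ for the values of the forward pass, and assume that each $g_l$ is smooth near them. The Jacobian $\partial\mu_l/\partial x_{l+1}$ is denoted by $J_l$ at the forward pass, and by $J_{l,t}$ at time $t$. All vector norms are Euclidean.

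### 2.1 BP and Z-IL on Levelled Graphs

**BP:** Given a label $y$, the output error is $r=\mathcal G(\zeta)-y$. BP computes $\delta_0=r$ and $\delta_l=J_{l-1}^\top\delta_{l-1}$.

**Z-IL:** The output node is fixed to $y$, and the other value nodes start at $x_{l,0}=x_l^*$. We allow each level its own integration step $\gamma_l>0$, and we add a perturbation $\xi_{l,t}$ to the error nodes:

$$
\varepsilon_{l,t}=\mu_{l,t}-x_{l,t}+\xi_{l,t},\qquad f_{l,t}=\varepsilon_{l,t}-J_{l-1,t}^\top\varepsilon_{l-1,t},
$$

$$
x_{l,t+1}=x_{l,t}+\gamma_l f_{l,t}\qquad(l\ge1). \tag{1}
$$

For $\xi=0$, the vector $f_{l,t}$ is the negative gradient of the energy $\frac12\sum_l\|\varepsilon_{l,t}\|^2$ with respect to $x_l$. The original algorithm has $\gamma_l=1$ and $\xi=0$.

**Update of the leaf nodes:** The leaves $\zeta_{L+1}$ are updated once, at the end of iteration $t=L$, in proportion to $(\partial\mu_L/\partial\zeta_{L+1})^\top\varepsilon_{L,L}$. Hence, the update of one leaf, or any fixed linear combination of these updates, has the form
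$$Y=\langle b(x_{L+1,L}),\varepsilon_{L,L}\rangle$$
for a smooth function $b$. We call any such $Y$ a *readout at depth* $L\ge1$, and normalize it so that $v=b(x^*_{L+1})$ is a unit vector. We assume that $\langle v,\delta_L\rangle\neq0$.

We will also consider neurons with memory. A *scheme* is an update of the form

$$
x_{l,t+1}=x_l^*+\sum_{s=0}^{t}c^{\,l}_{t,s}f_{l,s},\qquad \gamma_l:=c^{\,l}_{l-1,l-1}\ne0 . \tag{2}
$$

Eq. (1) is the case $c^{\,l}_{t,s}=\gamma_l$.

**Proposition 1.** *For every scheme and $\xi=0$, the first error to reach level $l$ is*
$$\phi_l:=\varepsilon_{l,l}=\gamma_1\cdots\gamma_l\,\delta_l .$$
*For small $\xi$, a readout has the form $Y=Y_0(\xi)+rY_1(\xi)$, where $Y_0$ and $Y_1$ do not depend on the label. The term $rY_1$ is $\gamma_1\cdots\gamma_L$ times the formula of BP, with its local derivatives evaluated at $x_{l+1,l}$ in place of $x_{l+1}^*$.*

The noiseless part is the argument of Song et al. (2020) and Salvatori et al. (2022). It shows that every scheme is exactly BP, once the learning rate at depth $L$ is divided by $\gamma_1\cdots\gamma_L$.

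### 2.2 Dynamic Range

Let $\xi_t$ collect the perturbations of all levels at time $t$. We define the *attenuation* $\kappa$, the *noise gain* $N$, and the *dynamic range* $R$ of a readout by

$$
\kappa=\frac{\max_{l\le L}\|\phi_l\|}{|\langle v,\phi_L\rangle|},\qquad
N=\max_{\|\xi_0\|,\dots,\|\xi_L\|\le1}|dY_0(\xi)|,\qquad R=\kappa N,
$$

where $dY_0$ is the derivative of $Y_0$ at zero. None of these depends on $r\neq0$. Since $Y_0$ is the average of the readouts for the output errors $r$ and $-r$, at least one of those two readouts has sensitivity at least $N$.

The meaning of $R$ is as follows. Suppose that the noise is a fraction $\sigma$ of the largest signal that the error nodes must carry. Then, to first order, it can cause a relative error $R\sigma$ in the update. In this sense, the error nodes need $\log_2R$ bits.

The worst case in the definition of $N$ is not essential. By the Cauchy–Schwarz inequality, independent noise of unit variance at every node and time gives $dY_0$ a standard deviation of at least $N/\sqrt{L+1}$.

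## 3 The Problem of Amplified Noise

Consider a chain of identity vertices with $K\ge2L$, and a bias added at level $L$. With a common step $\gamma$ and a perturbation that is constant in time, the errors away from the two ends satisfy
$$\varepsilon_{l,t+1}=\gamma\varepsilon_{l-1,t}+(1-2\gamma)\varepsilon_{l,t}+\gamma\varepsilon_{l+1,t}.$$

**Unit step:** The signal arrives intact. However, the alternating pattern $\xi_l=(-1)^l\sigma$ is multiplied by $-3$ at each iteration, so the readout is $r\pm3^L\sigma$. At $L=20$, the factor exceeds $3\times10^9$.

**Other steps:** The alternating pattern is multiplied by $1-4\gamma$, the constant pattern by $1$, and the signal by $\gamma$. The worse of the two noise-to-signal ratios grows like $(\max\{1,|1-4\gamma|\}/\gamma)^L$. This is smallest at $\gamma=1/2$, where it equals $2^L$.

One might expect a better graph to remove the exponential growth, or else the rate $2$ to be optimal. The next section shows that neither is true.

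## 4 Dynamic Range on Levelled Computational Graphs

For $\rho\ge1$, let

$$
\Theta(\rho)=\frac1\pi\int_0^\pi\log\max\Big\{1,\frac{|1+2\cos\theta|}{\rho}\Big\}\,d\theta .
$$

This function is positive for $\rho<3$, and zero for $\rho\ge3$. Our main theorem states that it is the exact exchange rate between noise gain and attenuation.

**Theorem 2.** *Let $L\ge1$ and $\rho\ge1$.*

*(a) On every levelled graph, for all steps $\gamma_l>0$ in Eq. (1), every readout at depth $L$ with $N\le\rho^L$ satisfies*
$$\kappa\ \ge\ \frac{e^{L\Theta(\rho)}}{132L^2}.$$

*(b) There are a chain of scalar linear vertices and steps $\gamma_l>0$ whose readout at depth $L$ satisfies $N\le5L\rho^L$ and $\kappa\le e^{L\Theta(\rho)}$.*

Part (a) places no restriction on the widths, on the Jacobians, or on the stability of inference. The two ends of the trade-off give the following statements, where $\mathsf C=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$.

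**Corollary 3.** *(a) The infimum $R^*(L)$ of the dynamic range over all levelled graphs, steps in Eq. (1), and readouts at depth $L$ satisfies*
$$\frac{1}{132L^2}\,e^{4\mathsf CL/(3\pi)}\ \le\ R^*(L)\ \le\ 5L\,e^{4\mathsf CL/(3\pi)} .$$

*(b) If $\kappa=e^{o(L)}$, then $N\ge3^{L-o(L)}$.*

For the original Z-IL, $\kappa$ equals
$$\kappa_{\rm BP}=\max_{l\le L}\|\delta_l\|\,/\,|\langle v,\delta_L\rangle|,$$
which measures the vanishing of the gradients in BP itself. So part (b) applies to every family of networks whose gradients do not vanish exponentially. Among these, the identity chain of Section 3 already has the best possible rate.

Table 1 compares these rates with that of stable inference, meaning that the linearized error dynamics have no eigenvalue of modulus above one.

| Constraint on the graph and the steps | Optimal rate $\lim R^{1/L}$ | Bits per level |
|---|---|---|
| No exponential attenuation | $3$ | $1.585$ |
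| Stable inference | $2$ | $1$ |
| None | $e^{4\mathsf C/(3\pi)}=1.4751\ldots$ | $0.561$ |

*Table 1: Optimal dynamic range under Eq. (1). Each rate is a lower bound for all levelled graphs, and is attained by a chain.*

### 4.1 Longer Inference

IL keeps the parameters fixed and reads the errors at a later time $T\ge L$. It gives up exactness, but the signal has time to build up. We measure this signal to first order in $r$.

Let $u_t$ be the derivative of the vector of all errors at time $t$ with respect to $r$, at $r=0$ and $\xi=0$. Let $N_T$ be the noise gain of $\langle v,\varepsilon_{L,T}\rangle$ at $r=0$. Regarding $v$ as zero outside level $L$, put
$$R_T=N_T\,\frac{\max_{t\le T}\|u_t\|}{|\langle v,u_T\rangle|}.$$

**Theorem 4.** *On every levelled graph, for all steps $\gamma_l>0$ in Eq. (1), we have $R_T\ge\frac14e^{L^2/(4T)}$. The identity chain with $K=L$ and $\gamma=1/2$ has $R_T\le(2T+1)(T+1)e^{(L+1)^2/T}$.*

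Hence, error nodes with $B$ bits need $\Omega(L^2/B)$ iterations, even if the steps are unstable. To work in linear time at low precision, one has to change the dynamics.

## 5 Z-IL with Inertia

We define *inertial Z-IL* by replacing Eq. (1) with

$$
x_{l,t+1}=x_{l,t}+(x_{l,t}-x_{l,t-1})+\gamma f_{l,t},\qquad x_{l,-1}=x_{l,0}=x^*_l. \tag{3}
$$

This is the heavy-ball method (Polyak 1964) with no friction. Each value node stores one more number, and all value nodes follow the same rule at all times. Eq. (3) is the scheme $c^{\,l}_{t,s}=\gamma(t-s+1)$, so it is exactly BP on every levelled graph by Proposition 1.

**Theorem 5.** *Suppose that $\|J_l\|\le a$ for all $l$, where $a\ge1$, and let $\gamma=4/(1+a)^2$. Then, inertial Z-IL satisfies*
$$N\le5L^2\qquad\text{and}\qquad R\le5L^2\,e^{(a-1)L}\,\kappa_{\rm BP}.$$
*To first order, the points at which $Y_1$ evaluates the local derivatives move by at most $L(L+1)\max_t\|\xi_t\|$.*

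For example, let each hidden level be a residual block $x\mapsto x+h_l(x)/K$, where $h_l$ is $c$-Lipschitz and $K\ge2c$, and let $\|J_0\|=1$. For the readout along $\delta_L$, we have $\kappa_{\rm BP}\le e^{2c}$. On these nonlinear networks, Z-IL has $R\ge3^{L-o(L)}$, while inertial Z-IL has $R=O(L^2)$ for fixed $c$.

When the levels are far from isometric, an exponential cost can remain. We now show that, in a standard example, no other shared linear neuron does better. Call a scheme *uniform* if $c^{\,l}_{t,s}$ does not depend on $l$. This includes all step-size schedules, as well as heavy-ball and Nesterov momentum. We compare schemes by $\widetilde N=N/|\gamma_1\cdots\gamma_L|$, the noise gain after the readout has been rescaled to equal that of BP.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Fix $L\geq 1$ and $K\ge2L$, and consider a linear network with $K$ hidden levels of width $n$ and independent $\mathcal N(0,1/n)$ weights. Let $v$ be a coordinate vector of level $L$. With probability tending to one as $n\to\infty$:*

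*(a) Z-IL has $\widetilde N\ge cL^{-1}(23/4)^L-1$;*

*(b) every uniform scheme, even one tuned to the weights, has $\widetilde N\ge c\,(27/16)^L-1$;*

*(c) inertial Z-IL with $\gamma=16/27$ has $\widetilde N\le6L^2(27/16)^L$.*

## 6 Related Work

The exact equivalence of PC and BP is due to Song et al. (2020) and Salvatori et al. (2022). Rosenbaum (2022) obtained it for PC with frozen predictions, and Zahid et al. (2023) showed that such variants are no faster than BP. Frieder and Lukasiewicz (2022) studied the convergence of PC as a dynamical system. Faye et al. (2023) analyzed stability and wave propagation in a linear PC hierarchy.

The closest work is that of Goemaere et al. (2025). They identify the factor $\gamma^L$ in the first signal to reach a deep layer, and observe that it soon falls below numerical precision. Casnici et al. (2026) formalize this delay and decay, Innocenti et al. (2025) study the ill-conditioning of inference, and Kinman and Zilic (2026) experiment with low-precision PC. The decay argument relies on a step below one. Theorem 2 removes that assumption, covers all Jacobians and level-dependent steps, and gives the optimal rate. We know of no earlier bound of this kind for Z-IL.

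Other dynamics for transporting errors include wave scattering (Pehle and Slotine 2026) and augmented Lagrangian PC (Seely and Gould 2026). Momentum is classical, and Scieur and Pedregosa (2020) proved its asymptotic average-case optimality for quadratic minimization using orthogonal polynomials. Theorem 6 is an analogue for the noise in an exact, finite-time gradient.

Our tools come from approximation theory. Weighted polynomial estimates are treated by Saff and Totik (1997), and the idea of writing an external field as a mixture of Green functions is from Buyarov and Rakhmanov (1999). The lower bound on polynomial norms via Jensen's inequality goes back to Szegő (1939). Theorem 4 adapts the Chebyshev expansion of Carne (1985) to operators that need not be contractions. The limiting law in Theorem 6 is a Raney distribution (Młotkowski et al. 2013).

## 7 Summary and Outlook

Levelling makes PC agree with BP, but under the usual parallel dynamics this agreement requires a number of bits that is linear in the depth. We have determined the optimal constant over all graphs and integration steps, together with the full trade-off between attenuation and noise. Inertia preserves the agreement, and reduces the requirement to a logarithmic one on depth-scaled residual networks.

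Our bounds concern first-order sensitivity to noise. They do not cover thresholded neurons. They also do not cover a controller that updates only level $t+1$ at time $t$, which amounts to the sequential backward pass of BP. Two questions remain open. The chains of Theorem 2(b) use level-dependent steps, so the optimal constant with all steps equal to one may be larger. Also, we have proved Theorem 6 only for linear networks.

## Appendix A: Propagation of Signal and Noise

**Proof of Proposition 1.** We claim that, for $l>t$, the vectors $x_{l,t}$ and $\varepsilon_{l,t}$ do not depend on $y$, and equal $x_l^*$ and $0$ if $\xi=0$. This is clear at $t=0$. For $l>t+1$, Eq. (2) computes $x_{l,t+1}$ from the errors of levels $l-1$ and $l$ and the values of level $l$, all at times $s\le t<l-1$. The leaves involved have not yet been updated. The claim follows by induction.

Hence, the only term of $x_{l,l}$ that depends on $y$ is $-\gamma_lJ_{l-1,l-1}^\top\varepsilon_{l-1,l-1}$. The Jacobian here is evaluated at $x_{l,l-1}$, and $\mu_{l,l}$ at $x_{l+1,l}$, so neither depends on $y$. Thus,
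$$\varepsilon_{l,l}=\gamma_lJ_{l-1,l-1}^\top\varepsilon_{l-1,l-1}+q_l(\xi),$$
where $q_l$ does not depend on $y$, and $q_l(0)=0$. Iterating from $\varepsilon_{0,0}=r+\xi_{0,0}$ gives all the statements. ∎

**Linearization.** Let $D$ be the Jacobian of all errors with respect to the free value nodes, at the forward pass. So $(Dd)_l=J_ld_{l+1}-d_l$, with the terms in $d_0$ and $d_{K+1}$ omitted. Let $\Gamma$ multiply level $l$ by $\gamma_l$, and put
$$A=D\Gamma D^\top,\qquad X=A-I .$$
The matrix $X$ is symmetric and block tridiagonal, with $X_{l,l+1}=-\gamma_{l+1}J_l$. Its spectrum lies in $[-1,\infty)$, because $A$ is positive semidefinite.

At $r=0$, let $d_t$ and $e_t$ be the first-order changes of all values and errors at time $t$. We may keep the leaves fixed, since the proof above shows that their earlier updates do not reach the readout. Eq. (1) gives $e_t=Dd_t+\xi_t$ and $d_{t+1}=d_t-\Gamma D^\top e_t$, with $d_t=0$ at $t=0$. Therefore,
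$$e_T=\xi_T-\sum_{k=1}^TA(I-A)^{k-1}\xi_{T-k},\qquad N_T=1+\sum_{k=1}^T\|A(I-A)^{k-1}v\|,$$
and $N=N_L$. Since $A(I-A)^{k-1}=(I-A)^{k-1}-(I-A)^k$, telescoping and the triangle inequality give

$$
\max_{0\le k\le T}\|X^kv\|\ \le\ N_T\ \le\ (2T+1)\max_{0\le k\le T}\|X^kv\|. \tag{4}
$$

## Appendix B: Proof of the Main Theorem

For $b\ge1$, let $\omega_b$ be the arcsine law on $[-1,b]$, with density $1/(\pi\sqrt{(t+1)(b-t)})$. We use the classical formula for its potential (Saff and Totik 1997):

$$
\int\log|z-t|\,d\omega_b(t)=\log\frac{b+1}{4}+G_b(z)\qquad(z\in\mathbb C). \tag{5}
$$

Here, $G_b\ge0$ everywhere, $G_b=0$ on $[-1,b]$, and $G_b(x)=\int_b^x((u+1)(u-b))^{-1/2}du$ for $x>b$.

Put $Q(x)=\log\max\{1,|x|/\rho\}$. The substitution $x=1+2\cos\theta$ gives $\Theta(\rho)=\int Q\,d\omega_3$.

**Proof of Theorem 2(a).** For $\rho\ge3$, the statement follows from $\kappa\ge1$. Let $\rho<3$. We compare two bounds on polynomials in $X$.

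**Claim 1:** *Every monic polynomial $p$ of degree $k\le L$ satisfies $\|p(X)v\|\ge1/\kappa$.*

As $X$ is block tridiagonal, only the leading term of $p$ reaches level $L-k$. The component of $p(X)v$ on that level is
$$(-1)^k\gamma_{L-k+1}\cdots\gamma_L\,J_{L-k}\cdots J_{L-1}v .$$
Its inner product with $\phi_{L-k}$ is $(-1)^k\langle v,\phi_L\rangle$. The claim follows from the Cauchy–Schwarz inequality.

**Claim 2:** *Some monic polynomial $p$ of degree at most $L$ satisfies $\|p(X)v\|\le132L^2e^{-L\Theta(\rho)}$.*

Take $p$ from Lemma 8 below. We have $e^{2LQ(x)}\le1+x^{2L}/\rho^{2L}$, and $\|X^Lv\|\le N\le\rho^L$ by Eq. (4). The spectral theorem gives
$$\|p(X)v\|\le93L^2e^{-L\Theta(\rho)}\big(1+\|X^Lv\|^2/\rho^{2L}\big)^{1/2}\le132L^2e^{-L\Theta(\rho)} .$$

Together, the two claims prove part (a). ∎

**Proof of Theorem 2(b).** We first choose a spectral measure, and then build a chain that realizes it. Let
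$$d\nu=Z^{-1}e^{-2LQ}\,d\omega_3$$
be a probability measure. We have $\frac12\le Z\le1$, because $Q=0$ on $[-1,1]$ and $\omega_3([-1,1])=\frac12$. Since $|x|\le\rho e^{Q(x)}$,

$$
\int x^{2k}\,d\nu\le2\rho^{2L}\qquad(0\le k\le L). \tag{6}
$$

Let $p_k$ be the monic orthogonal polynomials of $\nu$. Applying Eq. (5) to each root gives $\int\log|p_k|\,d\omega_3\ge0$. By Jensen's inequality,

$$
\|p_k\|_{L^2(\nu)}^2\ \ge\ \exp\int\log\big(p_k^2\,e^{-2LQ}\big)\,d\omega_3\ \ge\ e^{-2L\Theta(\rho)} . \tag{7}
$$

Let $S$ be the matrix of the form $(f,g)\mapsto\int(x+1)fg\,d\nu$ in the orthonormal basis $(-1)^jp_j/\|p_j\|$, for $0\le j\le L$. It is positive definite and tridiagonal, with $S_{j,j+1}=-\|p_{j+1}\|/\|p_j\|$. Its lower Cholesky factor is bidiagonal. Call its diagonal entries $\alpha_j>0$ and its subdiagonal entries $-\beta_j$, so that $\alpha_j\beta_j=\|p_{j+1}\|/\|p_j\|$.

Consider the scalar chain with $K=L$, $\mu_L=\zeta$, and $\mu_l=J_lx_{l+1}$ for $l<L$, where
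$$\gamma_{L-j}=\alpha_j^2,\qquad J_{L-j-1}=\beta_j/\alpha_j\qquad(0\le j<L).$$
Identify level $L-j$ with index $j$. Then, $-D\Gamma^{1/2}$ consists of the first $L$ columns of the Cholesky factor. So $A$ agrees with $S$, except in the last diagonal entry.

The readout $v$ is the basis vector of index $0$, and that last entry does not affect $X^kv$ for $k\le L$. Hence, $X^kv$ is the coordinate vector of the polynomial $x^k$, and $\|X^kv\|^2=\int x^{2k}d\nu$. Eqs. (4) and (6) give $N\le\sqrt2(2L+1)\rho^L\le5L\rho^L$.

Finally, $|\phi_L|/|\phi_{L-k}|=\prod_{j<k}\alpha_j\beta_j=\|p_k\|$ for $k\le L$. So Eq. (7) gives $\kappa\le e^{L\Theta(\rho)}$. ∎

**Lemma 7.** *Let $1\le\rho<3$. There is a continuous probability distribution function $M$ on $[\rho,\infty)$, with $M(\rho)=0$, such that*
$$Q(x)=\int_\rho^\infty G_b(x)\,dM(b)\quad(x\ge-1),\qquad \Theta(\rho)=\int_\rho^3\log\frac4{b+1}\,dM(b).$$

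**Proof.** Let $h(t)=\sqrt{(t+1)(t-\rho)}/t$. Since $h(t)^2=1-(\rho-1)/t-\rho/t^2$, the function $h$ increases from $0$ to $1$ on $[\rho,\infty)$. Define
$$M(b)=\frac1\pi\int_\rho^b\frac{\sqrt{t+1}}{t\sqrt{b-t}}\,dt=\frac1\pi\int_0^1\frac{h(\rho+(b-\rho)s)}{\sqrt{s(1-s)}}\,ds .$$
The second expression shows that $M$ is continuous and increases from $0$ to $1$.

By Tonelli's theorem and the identity $\int_t^u((b-t)(u-b))^{-1/2}db=\pi$, we have, for every $u>\rho$,
$$\int_\rho^u\frac{\sqrt{t+1}}{t}\,dt=\int_\rho^u\frac{M(b)\,db}{\sqrt{u-b}}=\int_\rho^u2\sqrt{u-b}\,dM(b)=\int_\rho^u\!\!\int_\rho^t\frac{dM(b)}{\sqrt{t-b}}\,dt .$$
Hence, $\int_\rho^t(t-b)^{-1/2}dM(b)=\sqrt{t+1}/t$ for almost every $t>\rho$. For $x>\rho$, this gives
$$\int G_b(x)\,dM(b)=\int_\rho^x\frac1{\sqrt{t+1}}\int_\rho^t\frac{dM(b)}{\sqrt{t-b}}\,dt=\int_\rho^x\frac{dt}t=Q(x).$$
For $-1\le x\le\rho$, both sides are zero. This proves the first identity.

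We now integrate it against $\omega_3$. If $b\ge3$, then $\int G_b\,d\omega_3=0$. If $b<3$, then the potential of $\omega_3$ vanishes on the support of $\omega_b$, so Eq. (5) and Fubini's theorem give $\int G_b\,d\omega_3=\log(4/(b+1))$. This proves the second identity. ∎

**Lemma 8.** *Let $1\le\rho<3$. There is a monic polynomial $p$ of degree at most $L$ such that*
$$|p(x)|\le93L^2\,e^{LQ(x)-L\Theta(\rho)}\qquad\text{for all }x\ge-1 .$$

**Proof.** Let $k=\lfloor LM(3)\rfloor$, and choose $b_*\in[\rho,3]$ with $LM(b_*)=k$. The measure $\tau=L\int_\rho^{b_*}\omega_b\,dM(b)$ has mass $k$, has no atoms, and is supported in $[-1,3]$. Let $V(z)=\int\log|z-t|\,d\tau(t)$.

We have $L(M(3)-M(b_*))<1$, and $\log(4/(b+1))\le\log2$ for $b\geq1$. So Eq. (5), Lemma 7, and $G_b\ge0$ give

$$
V(x)\le LQ(x)-L\Theta(\rho)+\log2\qquad(x\ge-1). \tag{8}
$$

Choose $t_1,\dots,t_k$ with $\tau([-1,t_j])=j-\frac12$, and let $p(x)=\prod_j(x-t_j)$. Put $z=x+i\eta$, with $\eta=L^{-2}$. The roots are real, so $|p(x)|\le|p(z)|$.

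The counting function of the roots differs from the distribution function of $\tau$ by at most $\frac12$, and the two agree outside $[-1,3]$. On this interval, $t\mapsto\log|z-t|$ has at most two monotone pieces, and its maximum exceeds its minimum by at most $\log(1+4/\eta)$. Integration by parts gives

$$
\log|p(z)|\le V(z)+\log(1+4/\eta)\le V(z)+\log(5L^2). \tag{9}
$$

It remains to compare $V(z)$ with $V(x)$. The arcsine density is convex and symmetric, so among intervals of a given length, one at an endpoint has the most mass. Using $\frac2\pi\arcsin s\le s$ and $b\ge1$, we get $\omega_b([x-w,x+w])\le\sqrt w$ for all $w>0$. Therefore,

$$
V(z)-V(x)=\int\tfrac12\log\Big(1+\frac{\eta^2}{(x-t)^2}\Big)d\tau(t)\le k\int_0^\infty\frac{\eta^2\sqrt w}{w(w^2+\eta^2)}\,dw=\frac{\pi k\sqrt\eta}{\sqrt2}\le\frac\pi{\sqrt2}. \tag{10}
$$

Eqs. (8)–(10) prove the lemma, as $10e^{\pi/\sqrt2}<93$. ∎

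**Proof of Corollary 3 and Table 1.** Apply Theorem 2(a) with $\rho=N^{1/L}\ge1$. This gives $132L^2R\ge e^{L(\log\rho+\Theta(\rho))}$, and
$$\log\rho+\Theta(\rho)=\int\log\max\{\rho,|x|\}\,d\omega_3\ \ge\ \Theta(1).$$
Theorem 2(b) with $\rho=1$ gives the matching upper bound.

To evaluate $\Theta(1)$, note that $|1+2\cos\theta|>1$ on $[0,\pi]$ exactly when $\theta<\pi/2$, and that $1+2\cos\theta=\sin(3\theta/2)/\sin(\theta/2)$. In terms of the Clausen function
$$\mathrm{Cl}(a)=-\int_0^a\log|2\sin(\theta/2)|\,d\theta=\sum_{k\ge1}\frac{\sin ka}{k^2},$$
we obtain $\pi\Theta(1)=\mathrm{Cl}(\pi/2)-\frac13\mathrm{Cl}(3\pi/2)=\frac43\mathsf C$. This proves part (a).

Part (b) follows from Theorem 2(a), since $\Theta(\rho)>0$ for each $\rho<3$. If inference is stable, then the spectrum of $X$ lies in $[-1,1]$. Claim 1, applied to the monic Chebyshev polynomial of degree $L$, then gives $\kappa\ge2^{L-1}$.

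On the identity chain, $A$ is $\gamma$ times the Laplacian of a path, so its spectrum lies in $[0,4\gamma]$. By Eq. (4), the steps $\gamma=1$ and $\gamma=1/2$ attain the first two rates of the table. ∎

## Appendix C: Longer Inference

**Proof of Theorem 4.** Changing the label acts as a constant perturbation of the output error node. So $u_t=(I-A)^tu_0$, where $u_0$ is the unit vector of level $0$.

Let $W$ be a sum of $T$ independent uniform signs, and let $\mathsf T_k$ be the Chebyshev polynomials of the first kind. Expanding $\cos^T\theta$ gives $x^T=\mathbb E\,\mathsf T_{|W|}(x)$. Polynomials in $X$ of degree below $L$ do not connect level $0$ to level $L$. Hence,
$$|\langle v,u_T\rangle|=|\langle v,q(X)u_0\rangle|,\qquad q(x)=\mathbb E\big[\mathsf T_{|W|}(x)\,\mathbf 1_{|W|\ge L}\big].$$

Write $\max\{1,|x|\}=\cosh\theta$ with $\theta\geq0$, so that $|\mathsf T_k(x)|\le e^{k\theta}$. For every $\eta\ge0$,
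$$|q(x)|\le2\,\mathbb E\big[e^{\theta W}\mathbf 1_{W\ge L}\big]\le2e^{-\eta L}\cosh^T(\theta+\eta).$$
Moreover,
$$\cosh(\theta+\eta)\le\cosh(\theta+\eta)\cosh(\theta-\eta)=\cosh^2\theta+\sinh^2\eta\le\cosh^2\theta\cosh^2\eta\le e^{\eta^2}\cosh^2\theta .$$
Taking $\eta=L/(2T)$ gives $|q(x)|\le2e^{-L^2/(4T)}w(x)^2$, where $w(x)=\max\{1,|x|\}^T$. Since $w^2\le1+x^{2T}$, the spectral theorem and Eq. (4) give
$$|\langle v,u_T\rangle|\le2e^{-L^2/(4T)}\,\|w(X)v\|\,\|w(X)u_0\|\le4e^{-L^2/(4T)}N_T\max_{t\le T}\|u_t\| .$$
This is the lower bound.

On the identity chain with $\gamma=1/2$, the matrix $I-A$ is the transition matrix of the simple random walk folded onto $\{0,\dots,L\}$ by reflections at $-\frac12$ and $L+\frac12$. It is a contraction, so $\|u_t\|\le1$ and $N_T\le2T+1$. Let $k\in\{L,L+1\}$ have the parity of $T$. Both choices fold to $L$, so
$$\langle v,u_T\rangle\ge\mathbb P(W=k)\ge(T+1)^{-1}e^{-k^2/T}.$$
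The last step is the standard entropy bound for a binomial probability, together with $\mathrm{KL}(s\,\|\,\frac12)\le(2s-1)^2$. ∎

## Appendix D: Inertia

**Proof of Theorem 5.** We have $\|D\|\le1+a$, so $\gamma\|D\|^2\le4$ and $\gamma\le1$. At $r=0$, the linearization of Eq. (3) is
$$d_{t+1}=(2I-\gamma D^\top D)d_t-d_{t-1}-\gamma D^\top\xi_t,$$
starting from rest. In terms of the Chebyshev polynomials $\mathsf U_k$ of the second kind, its solution is

$$
d_t=-\gamma\sum_{k=1}^t\mathsf U_{k-1}\big(I-\tfrac\gamma2D^\top D\big)D^\top\xi_{t-k}. \tag{11}
$$

The argument of $\mathsf U_{k-1}$ has its spectrum in $[-1,1]$, where $|\mathsf U_{k-1}|\le k$. If all $\|\xi_t\|\le1$, then $\|d_t\|\le\gamma\|D\|\,t(t+1)/2\le t(t+1)$. The points $x_{l+1,l}$ do not depend on the label, so this bounds their displacement for every $r$.

From $e_L=Dd_L+\xi_L$, we obtain $N\le1+2L(L+1)\le5L^2$. Finally, $\kappa\le\gamma^{-L}\kappa_{\rm BP}$, and $\gamma^{-L}=(1+\frac{a-1}2)^{2L}\le e^{(a-1)L}$. ∎

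**Proof of Theorem 6.** Let $H=DD^\top$. We use the following form of Voiculescu's theorem (Voiculescu 1991; Mingo and Speicher 2017). Take a fixed word in independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries and in their transposes. Its normalized trace converges in probability to the number of noncrossing pairings of its letters in which each pair consists of a matrix and its own transpose.

**Claim 1:** *Let $m_k=\frac1{k+1}\binom{3k+1}k$. In probability, $\langle v,H^kv\rangle\to m_k$ for $k<2L$, and $\langle v,H^{2L}v\rangle\to m_{2L}-1$.*

The $(L,L)$ block of $H^k$ has a law that is invariant under orthogonal conjugation, and its norm is bounded in probability. So $\langle v,H^kv\rangle$ has the same limit as the normalized trace of this block.

Apart from its diagonal block at level $0$, the matrix $H$ equals $(I-J)(I-J^\top)$, where $J$ has the blocks $J_l$ above the diagonal. A closed walk of at most $2L$ steps from level $L$ never uses the diagonal block of level $0$ or level $K$. It visits level $0$ only if $k=2L$ and it goes straight up and back. That walk contributes $(J_0\cdots J_{L-1}v)^2\to0$, whereas it would contribute $1$ if level $0$ had width $n$.

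Up to this correction, we may expand $((I-J)(I-J^\top))^k$ and count pairings. In a noncrossing pairing of the letters $J$ with the letters $J^\top$, the word between two paired letters is balanced, so their level indices agree automatically. Thus, the limit is the number of noncrossing partial matchings of $2k$ alternately coloured points, in which each arc joins opposite colours.

Let $E(s)$ and $O(s)$ be the generating functions of such matchings on $2k$ and $2k+1$ points. The first point is either unmatched, or matched across an even number of points. This gives $E=1+sO+sE^2$ and $O=E+sEO$. Hence, $E=(1-sE)^{-2}$, and Lagrange inversion gives the coefficients $m_k$.

**Claim 2:** *The $m_k$ are the moments of a probability measure $\nu$ on $[0,27/4]$ with density at least $c_0(27/4-\lambda)$, for some $c_0>0$.*

We have $m_0=1$ and
$$\frac{m_{k+1}}{m_k}=\frac{27}4\cdot\frac{k+2/3}{k+3/2}\cdot\frac{k+4/3}{k+2}.$$
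These are the moments of $\frac{27}4B_1B_2$, for independent $B_1\sim\mathrm{Beta}(\frac23,\frac56)$ and $B_2\sim\mathrm{Beta}(\frac43,\frac23)$. The density of $B_1$ is bounded below by a positive constant. So the density of $B_1B_2$ at $s$ is at least a constant times $\mathbb P(B_2>s)$, which is at least a constant times $1-s$. This proves the claim.

We now apply a uniform scheme to a perturbation $\xi$ that is constant in time. Its linearization is $e_0=\xi$ and $e_{t+1}=\xi-\sum_{s\le t}c_{t,s}He_s$. Hence, $e_L=(-1)^L\gamma_1\cdots\gamma_L\,p(H)\xi$ for a monic polynomial $p$ of degree $L$, and so $\widetilde N\ge\|p(H)v\|$.

(a) For Z-IL, $p(\lambda)=(\lambda-1)^L$. By Claim 1, $\|p(H)v\|^2\to\int p^2d\nu-1$. By Claim 2, the interval $[27/4-1/L,\,27/4]$ contributes at least a constant times $L^{-2}(23/4)^{2L}$ to this integral.

(b) The minimum of $\|p(H)v\|^2$ over monic polynomials of degree $L$ is a ratio of two Gram determinants. By Claim 1, it converges to $\min_p\int p^2d\nu-1$. Let $\omega$ be the arcsine law on $[0,27/4]$. A translate of Eq. (5) gives $\int\log|p|\,d\omega\ge L\log(27/16)$. By Jensen's inequality,
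$$\int p^2\,d\nu\ \ge\ \Big(\frac{27}{16}\Big)^{2L}\exp\int\log\frac{d\nu}{d\omega}\,d\omega .$$
The last factor is a positive absolute constant by Claim 2.

(c) By Eq. (11), inertial Z-IL has
$$N=1+\sum_{k=1}^L\big\|\gamma H\,\mathsf U_{k-1}(I-\tfrac\gamma2H)v\big\| .$$
For $\gamma=16/27$, the $k$-th polynomial here has degree $k\le L$, and is bounded by $4k$ on $[0,27/4]$. By Claims 1 and 2, $N$ converges in probability to a limit that is at most $1+2L(L+1)<6L^2$. Dividing by $\gamma^L$ completes the proof. ∎
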